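\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{enumerate,amssymb,amsmath,amsfonts}
\allowdisplaybreaks
\def\indic{\mathbf{1}}
\def\R{\mathbb{R}}
\def\Rad{\mathcal{R}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\numberwithin{equation}{section}

\begin{document}
\title[]{Polynomial selection equations with random coefficients and a bounded special instrument: three instruments can identify, two cannot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies a binary treatment chosen through a random coefficients index which also contains a nonrandom polynomial $g$. The special instrument, whose coefficient is normalized to one, is confined to a bounded interval. The other instruments are the arguments of $g$ and have full support. Among smooth distributions whose random coefficients have an exponential moment, the joint distribution of each potential outcome and these coefficients is identified if and only if there are at least three instruments, $g$ is not affine, and the always-taker and never-taker types form a Lebesgue null set. The polynomial is then identified as well, up to an affine term. When $g$ is known, is not affine, and has a leading form with a nonsingular real zero, no density is needed and Carleman's condition is the exact requirement on the moment bounds. With two instruments, identification fails for every polynomial, even if the random coefficients are known to be normal.
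\end{abstract}

\maketitle

\section{Introduction}
When the incentives to take a treatment change, some individuals may enter while others leave. The monotonicity assumption of Imbens and Angrist (1994) excludes this, but a selection equation with random coefficients allows it (Heckman and Vytlacil (2005)). Gautier and Hoderlein (2011) (GH henceforth) shows that such a model identifies the joint distribution of each potential outcome and the coefficients, and therefore treatment effects for each unobserved type. The argument needs a special instrument which moves everybody in the same direction and has large support given the other instruments. Candidates such as tuition are bounded. For this reason, Theorem 3.1 of GH has a second branch, in which exponential moments replace large support.

We determine when the conclusion of that branch is true. It depends on a part of the GH model which plays no role in the statement: the function $g$ of the other instruments that enters the index without a random coefficient of its own. We take $g$ to be a polynomial and give the other instruments full support. If $g=0$, the conclusion is false. If $g$ is the product of two instruments, it is true, however short the range of the special instrument and without assuming densities. For smooth distributions with an exponential moment, we classify all polynomials and also dispense with the assumption that $g$ is known. Our main lower bound concerns two instruments. With a cubic $g$, every type responds to the instruments and the treatment probability takes every value in $(0,1)$. Yet we construct observationally equivalent models with the same normal coefficients and opposite conditional treatment effects. A second lower bound shows that the moment bounds cannot be relaxed beyond Carleman's condition.

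Ichimura and Thompson (1998) and Gautier and Kitamura (2013) identify the random coefficients binary choice model under full support. Gaillac and Gautier (2021) and Gautier (2020) treat limited support by means of quasi-analytic classes; in the latter, regressions on the instruments are assumed to belong to such a class. Kashaev (2018) allows all covariates to be bounded, using a product of covariates and a normal coefficient. Our identification results impose neither a parametric form nor quasi-analyticity on densities or regressions. Navjeevan, Pinto and Santos (2023) gives an abstract criterion for identification in terms of the range of an operator.

The problem is one of uniqueness for the Radon transform with incomplete data. We borrow from Strichartz (1982) (see also Boman and Lindskog (2009)) the idea of obtaining moments by differentiating in the slope of a hyperplane. Dinny\'es and \'Odor (2023) uses such differentiation for functions with exponential decay, and gives counterexamples with decay $\exp(-\|u\|^{1-\epsilon})$. These results require unbounded families of parallel hyperplanes. A bounded special instrument provides no such family, and we obtain one only as a limit. When this is impossible, our counterexamples decay faster than $\exp(-\|u\|^{\kappa})$ for any prescribed $\kappa$. The counterexample for affine $g$ is the classical one for the interior problem of tomography (Natterer (1986), Chapter VI). The one for heavy tails adapts the use of Fourier transforms supported in a cone, as in B\'elisle, Mass\'e and Ransford (1997).

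\section{The Theoretical Setup}
We write $\|\cdot\|$ for the Euclidean norm and $x\cdot y$ for the inner product. A function is Schwartz if it is smooth and all its derivatives, including the function itself, decay faster than every power. The Fourier transform is normalized by $h(x)=\int\widehat h(\zeta)e^{i\zeta\cdot x}d\zeta$. The leading form $g_m$ of a polynomial $g$ of degree $m$ is its homogeneous part of degree $m$. A zero of $g_m$ is nonsingular if $\nabla g_m$ does not vanish there. Numbered statements of GH refer to its revised version.

\subsection{The model}
The instruments are $Z=(Z_1,W)$, where $W=(Z_2,\dots,Z_L)$ and $L\ge2$. We observe $(Y,D,Z)$, generated by
\begin{align}
&Y=Y_0+\Delta D,\qquad \Delta=Y_1-Y_0,\label{m1}\\
&D=\indic\{A+B\cdot W>Z_1+g(W)\}.\label{m2}
\end{align}
The unobserved vector $U=(A,B)\in\R^L$ is the individual's type. Equation \eqref{m2} is the selection equation of GH divided by the coefficient of $Z_1$, with their functions $f_l$ equal to the identity. In their notation, $A=\overline\Theta$ and $B=-\overline\Gamma_{2-L}$. We omit covariates.

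A \emph{structure} consists of a function $g$ and a distribution of $(Y_0,Y_1,U)$. The parameters of interest are the distributions of $(Y_0,U)$ and $(Y_1,U)$. For integrable outcomes, they determine
$$\mathrm{UCATE}(u):=\mathbb E[\Delta|U=u],$$
as well as the quantile effects, policy effects and distributional bounds of GH.

\noindent{\bf Example INT: An interaction between cost shifters.} Let $L=3$ and $g(W)=Z_2Z_3$. Individuals differ in how they weigh each of two costs, and the weight of one cost increases with the level of the other at a common rate.\hfill$\square$

\subsection{Main Assumptions}
The following assumption is maintained throughout.
\begin{ass}\label{ass:Z}
\begin{enumerate}[\textup{(}{A}1\textup{)}]
\item $Z$ is independent of $(Y_0,Y_1,U)$;
\item the support of $Z$ is $I\times\R^{L-1}$, where $I=[-1/2,1/2]$.
\end{enumerate}
\end{ass}
Any compact interval of positive length reduces to $I$ by a change of location and scale in \eqref{m2}. We call $u=(a,b)$ an always-taker type if $a+b\cdot w>t+g(w)$ for all $(t,w)\in I\times\R^{L-1}$, and a never-taker type if this holds for no such $(t,w)$.

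To describe the tails, fix a log-convex sequence $(M_k)$ with $M_0=1$ and $M_k\ge k!$.
\begin{ass}\label{ass:M}
There is $C<\infty$ such that $\mathbb E[\|U\|^k]\le C^{k+1}M_k$ for all $k\ge0$.
\end{ass}
The sequence satisfies Carleman's condition if
\begin{equation}\label{carleman}
\sum_{k\ge1}M_k^{-1/k}=\infty.
\end{equation}
The choice $M_k=k!$ satisfies \eqref{carleman} and amounts to one finite exponential moment. Conditions (A4'b) and (S1) of GH ask for all exponential moments.

The last assumption is used only where it is mentioned.
\begin{ass}\label{ass:S}
For $d=0,1$ and $y\in(-\infty,\infty]$, the measure $\mathbb P(Y_d\le y,U\in\cdot)$ has a Schwartz density.
\end{ass}

\begin{definition}
Under a given list of assumptions, the model is \emph{identified at $g$} if any two structures which have this $g$, satisfy the assumptions, and generate the same distribution of $(Y,D,Z)$ have the same distribution of $(Y_d,U)$ for $d=0,1$.
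\end{definition}

\section{Identification With a Bounded Special Instrument}
\subsection{A Characterization for All Polynomials}
\begin{theorem}\label{th:char}
Let $g$ be a polynomial. Under Assumptions \ref{ass:Z}--\ref{ass:S} and \eqref{carleman}, the following are equivalent:
\begin{enumerate}[\textup{(}i\textup{)}]
\item the model is identified at $g$;
\item $\deg g\ge2$ and $\liminf_{\|w\|\to\infty}|g(w)-b\cdot w|/\|w\|=0$ for every $b\in\R^{L-1}$;
\item $L\ge3$, $\deg g\ge2$, and the always-taker and never-taker types form a Lebesgue null set.
\end{enumerate}
When they hold, $g$ is identified up to an affine term: if a structure with a polynomial $\widetilde g$ of any degree satisfies the same assumptions and generates the same observables, then $\widetilde g-g$ is affine.
\end{theorem}
An affine term is absorbed by the location of $U$. Thus, with the normalization $g(0)=0$ and $\nabla g(0)=0$, both $g$ and the distributions of $(Y_d,U)$ are identified. Condition (A4'a) of GH excludes unknown functions.

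The examples that prove necessity have normal $U$. The equivalence therefore also holds if Assumption \ref{ass:M} is replaced by the moment conditions (A4'b) and (S1) of GH.

\subsection{Identification Without Densities}
GH does not assume that densities exist. For most polynomials, we do not need them either.
\begin{theorem}\label{th:nodens}
Let $g$ be a polynomial of degree $m\ge2$ whose leading form has a nonsingular real zero. Under Assumptions \ref{ass:Z} and \ref{ass:M} and \eqref{carleman}, the model is identified at $g$.
\end{theorem}
In Example INT, for $Z_2>0$, an individual is treated when
$$B_2+\frac{A+B_3Z_3-Z_1}{Z_2}>Z_3 .$$
As $Z_2$ grows, $Z_3$ becomes a special instrument with full support for the single coefficient $B_2$. This limit alone says nothing about $A$ and $B_3$. However, the variation in $Z_1$ allows us to tilt each observed half-space slightly in every direction. Differences of order $k$ in the tilt recover the moments of order $k$ of $U$ given $B_2$.

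\begin{corollary}\label{cor}
Maintain Assumptions \ref{ass:Z} and \ref{ass:M} and \eqref{carleman}, and let $g$ be a polynomial of degree $m\ge2$.
\begin{enumerate}[\textup{(}a\textup{)}]
\item If $g$ is affine in each variable separately, the model is identified at $g$.
\item If $g_m$ has no singular zero on the unit sphere, the model is identified at $g$ if and only if $g_m$ vanishes somewhere on the unit sphere.
\end{enumerate}
\end{corollary}
Part (a) covers every nonzero linear combination of products of two or more distinct instruments. When the instruments are independent and centered, these satisfy the normalization $\mathbb E[g(W)|Z_l]=0$ of GH. Part (b) covers an open dense set of polynomials of each degree. Without Assumption \ref{ass:S}, we do not give a complete classification for singular leading forms.

\section{Limits to Identification}
\subsection{Treatment Effects That Leave No Trace in the Data}
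For a Schwartz function $f$ on $\R^L$, define
$$\Rad f(t,w):=\int_{\R^{L-1}}f(t+g(w)-b\cdot w,b)\,db .$$
This is the integral of $f$ over the types that are indifferent when $Z=(t,w)$.
\begin{definition}
A \emph{null function} is a real Schwartz function $f\ne0$ such that $\Rad f=0$ on $I\times\R^{L-1}$.
\end{definition}

\begin{proposition}\label{pr:embed}
Let $f$ be a null function, and let $f_U$ be a probability density with $f_U\ge\epsilon|\partial_af|$ for some $\epsilon>0$. There are two structures with binary outcomes in which $U$ has density $f_U$, $Y$ is a fair coin independent of $(D,Z)$, and
$$\mathrm{UCATE}=\epsilon\,\partial_af/f_U\qquad\text{and}\qquad\mathrm{UCATE}=-\epsilon\,\partial_af/f_U,$$
respectively. They generate the same observables. They satisfy Assumption \ref{ass:S} if $f_U$ is Schwartz.
\end{proposition}
If $f_U=\epsilon|\partial_af|$, then $\Delta$ is a function of $U$ with values in $\{-1,1\}$, and everybody who gains in one structure loses in the other.

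\begin{proposition}\label{pr:easy}
There is a compactly supported null function if (a) $|g(w)|\le C(1+\|w\|)$ for some $C$, or (b) the always-taker types or the never-taker types contain a ball.
\end{proposition}
Take $g=0$ and $f_U$ normal. The two structures of Proposition \ref{pr:embed} satisfy (A1)--(A3), (A4'), and both Assumptions 2.4 and 2.5 of GH. Hence the branch (A4') of their Theorem 3.1 is false as stated. Its proof passes from a distribution function known on an interval to the characteristic function. Exponential moments do not justify this step, because they make only the characteristic function analytic. The large support branch is not affected.

The proof of (a) also applies to any continuous $g$ if $W$ is bounded, so bounded instruments cannot replace Assumption \ref{ass:Z} (A2).

\subsection{Two Instruments Are Not Enough}
Proposition \ref{pr:easy} does not cover $L=2$ and $g$ of odd degree at least three. In this case there are no always-takers or never-takers, and the distributions of $Y_0$ and $Y_1$ are identified by letting $W\to\pm\infty$. Nevertheless, the effects conditional on the type are not identified.
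\begin{theorem}\label{th:two}
Let $L=2$, let $g$ be any polynomial, and let $\kappa_0>0$. There is a null function $f$ such that, for every multi-index $\alpha$,
$$\sup_{u\in\R^2}\exp(\|u\|^{\kappa_0})\,|\partial^\alpha f(u)|<\infty .$$
Consequently, under Assumptions \ref{ass:Z} and \ref{ass:S}, UCATE is not identified, even if $g$ is known and $U$ has a known nondegenerate normal distribution.
\end{theorem}
For odd degree at least three, this decay cannot be improved to compact support. Indeed, suppose that a continuous compactly supported function has zero integrals on an open connected set of lines, one of which misses its support. Then it vanishes on all these lines (Strichartz (1982), Boman and Quinto (1987)), and here the lines cover the plane. Our construction therefore has infinitely many steps, each of which corrects the errors of the previous ones with types that lie further out.

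The restriction to polynomials matters. If $g(w)=w^2\sin w$, the equation $g(w)=cw$ has arbitrarily large solutions for every $c$. Step 1 of the proof of Theorem \ref{th:char}, with $q_*=(0,1)$ and $J=\R$, then gives identification at $g$ under Assumptions \ref{ass:Z}--\ref{ass:S} and \eqref{carleman}.

\subsection{The Moment Condition Cannot Be Weakened}
\begin{theorem}\label{th:tails}
Let $L\ge2$ and let $g$ be continuous. If \eqref{carleman} fails, the model is not identified at $g$ under Assumptions \ref{ass:Z}--\ref{ass:S}.
\end{theorem}
Thus, for the polynomials of Theorem \ref{th:nodens}, Assumptions \ref{ass:Z} and \ref{ass:M} yield identification if and only if \eqref{carleman} holds.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix 1: Auxiliary Results}
We use two published results.

\noindent{\bf The Denjoy--Carleman theorem} (Rudin (1987), Theorems 19.10 and 19.11). Let $(N_k)$ be positive and log-convex with $N_0=1$. Let $C\{N\}$ be the class of smooth $h$ on $\R$ such that $\sup|h^{(k)}|\le C^{k+1}N_k$ for some $C$ and all $k$. The series $\sum N_k^{-1/k}$ and $\sum N_{k-1}/N_k$ converge or diverge together. If they diverge, a function in $C\{N\}$ that vanishes at a point with all its derivatives is zero. If they converge, $C\{N\}$ contains a nonzero function with compact support.

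\noindent{\bf Nazarov's inequality} (Nazarov (1994)). There is an absolute constant $C$ such that $\sup|T|\le(C/|E|)^{n-1}\sup_E|T|$ for every trigonometric polynomial $T$ with $n$ terms and every $E\subseteq[0,2\pi]$ of measure $|E|>0$.

\medskip
For a finite signed measure $\nu$ on $\R^L$, let $G_\nu(q,c):=\nu\{u:q\cdot u>c\}$. The observed half-spaces correspond to the open cone
$$\mathcal C:=\left\{\big(\rho(1,w),\rho(t+g(w))\big):\ \rho>0,\ |t|<1/2,\ w\in\R^{L-1}\right\}.$$
If $\nu$ has a Schwartz density, $G_\nu$ is smooth on $\{q\ne0\}$. To see this where $q_i\ne0$, replace the variable $u_i$ by $q\cdot u$ and differentiate under the integral.

\begin{lemma}\label{l:const}
Consider two structures with the same continuous $g$ and the same observables. Fix $d$ and $y$, and let $\nu$ be the difference of their measures $\mathbb P(Y_d\le y,U\in\cdot)$. Then $G_\nu$ is constant on $\mathcal C$.
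\end{lemma}
\noindent{\bf Proof.} Compare $\mathbb P(Y\le y,D=d|Z=(t,w))$ in the two structures. For a dense set of $(t,w)\in I\times\R^{L-1}$, we find that $G_\nu((1,w),t+g(w))$ equals $0$ if $d=1$ and $\nu(\R^L)$ if $d=0$. The corresponding points $(v,w)$, with $v=t+g(w)$, are dense in $\{|v-g(w)|<1/2\}$. Approach any point $(v,w)$ of this set by such points, with $v_n\downarrow v$ and $\|w_n-w\|=o(v_n-v)$. Then $\indic\{a+b\cdot w_n>v_n\}\to\indic\{a+b\cdot w>v\}$ for every $(a,b)$. Dominated convergence and homogeneity complete the proof.\hfill$\square$

\begin{lemma}\label{l:mom}
Suppose that $\int\|u\|^kd|\nu|\le C^{k+1}M_k$ for all $k$ and that \eqref{carleman} holds. Let $q_*\ne0$ and let $J$ be an unbounded open interval. If
\begin{equation}\label{e:mom}
\int(\theta\cdot u)^k\varphi^{(k)}(q_*\cdot u)\,d\nu(u)=0\qquad\text{for all }k\ge0,\ \theta\in\R^L,\ \varphi\in C_c^\infty(J),
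\end{equation}
then the restriction $\nu_J$ of $\nu$ to $\{q_*\cdot u\in J\}$ is zero.
\end{lemma}
\noindent{\bf Proof.} The image of $(\theta\cdot u)^kd\nu$ under $u\mapsto q_*\cdot u$ has zero $k$-th derivative on $J$, so it has a polynomial density there. It is finite and $J$ is unbounded, so it vanishes on $J$. Hence $\int(\theta\cdot u)^kd\nu_J=0$ for all $k$. The function $s\mapsto\int e^{is\theta\cdot u}d\nu_J$ belongs to $C\{M\}$ and vanishes at $0$ with all its derivatives. It is therefore zero for every $\theta$.\hfill$\square$

\medskip
The next lemma reproduces a low frequency on an interval using only high frequencies.
\begin{lemma}\label{l:gap}
There are constants $C_0\ge1$ and $(K_p)_{p\ge0}$ with the following property. For all integers $k$ and $\lambda\ge1$, there are numbers $\alpha_\xi$, indexed by the integers $|\xi|\ge\lambda$, such that
$$e^{ikt}=\sum_{|\xi|\ge\lambda}\alpha_\xi e^{i\xi t}\ \text{ on }[-1,1],\qquad\sum_{|\xi|\ge\lambda}|\alpha_\xi||\xi|^p\le K_p(|k|+\lambda)^pe^{C_0\lambda}\ \text{ for all }p\ge0.$$
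\end{lemma}
\noindent{\bf Proof.} Only $|k|<\lambda$ needs an argument. Fix a smooth $2\pi$-periodic $\phi\ge0$ which is $0$ on $[-1,1]$ and $1$ on $[\pi-1,\pi+1]$. Let $P$ be the orthogonal projection of $L^2(0,2\pi)$ on the space $\mathcal T$ of trigonometric polynomials of degree less than $\lambda$. For $T\in\mathcal T$, Markov's inequality gives $|T|^2\le\int\phi|T|^2$ on a subset of $[\pi-1,\pi+1]$ of measure at least one. By Nazarov's inequality, $\|T\|_2^2\le e^{C\lambda}\int\phi|T|^2$.

Thus $T\mapsto P(\phi T)$ is invertible on $\mathcal T$, and there is $T\in\mathcal T$ with $P(\phi T)=e^{ikt}$ and $\|T\|_2\le\sqrt{2\pi}e^{C\lambda}$. The function $e^{ikt}-\phi T$ equals $e^{ikt}$ on $[-1,1]$ and has no frequency $|\xi|<\lambda$. Its derivative of order $p+1$ has $L^2$ norm at most a constant, depending on $p$, times $\lambda^{p+1}e^{C\lambda}$. Let $\alpha_\xi$ be its Fourier coefficients and apply the Cauchy--Schwarz inequality.\hfill$\square$

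\medskip
Given $\sigma\in(0,1)$, call a compactly supported $\psi$ a Gevrey function if $\sup|\psi^{(p)}|\le C^{p+1}p^{p/\sigma}$ for some $C$ and all $p$. Gevrey cutoffs and partitions of unity exist, products of Gevrey functions are Gevrey, and $|\widehat\psi(\zeta)|\le Ce^{-c|\zeta|^\sigma}$ for some $C,c>0$.
\begin{lemma}\label{l:osc}
Let $\psi$ be a Gevrey function supported in $[-2,2]$. There are $C_*,C,c>0$, depending only on $\psi$ and $\sigma$, with the following property. If $j\in\R$, $\Lambda\ge1$, and $\phi$ is a real polynomial with $|\phi'|\le\Lambda$ on the complex disc $|z-j|\le3$, then
$$\left|\int\psi(x-j)e^{i\phi(x)-i\zeta x}dx\right|\le Ce^{-c|\zeta|^\sigma}\qquad\text{for real }\zeta\text{ with }|\zeta|\ge C_*\Lambda .$$
\end{lemma}
\noindent{\bf Proof.} Let $x\in[j-2,j+2]$ and $p\ge1$. On the disc with center $x$ and radius $p/(p+\Lambda)$, we have $|e^{i\phi}|\le e^p$. Cauchy's inequality gives $|\partial^pe^{i\phi}(x)|\le(e(p+\Lambda))^p$. By Leibniz's rule, the $p$-th derivative of $\psi(x-j)e^{i\phi(x)}$ is bounded by $C(C'(p^{1/\sigma}+\Lambda))^p$. Set $C_*=4C'$ and integrate by parts $p=\lfloor(|\zeta|/C_*)^\sigma\rfloor$ times. The integral is at most $C2^{-p}$.\hfill$\square$

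\section*{Appendix 2: Proofs}
\noindent{\bf Proof of Theorem \ref{th:char}.} Assume (ii). Then $L\ge3$, because a polynomial of degree at least two in one variable grows faster than linearly. The never-taker types form a convex set, and so do the always-taker types. If one of these sets had positive measure, it would contain a ball with some center $(a_0,b_0)$. This would give $|g(w)-b_0\cdot w|\ge\epsilon\|w\|-C$ for some $\epsilon>0$, contrary to (ii). Hence (iii) holds.

Conversely, let $L\ge3$ and suppose that the lower limit in (ii) is positive at $b_0$. The exterior of a ball in $\R^{L-1}$ is connected, so $\pm(g(w)-b_0\cdot w)\ge\epsilon\|w\|-C$ for all $w$, with a fixed sign. All types with $\|b-b_0\|<\epsilon$ and $\mp a>C+1$ are then never-takers (upper sign) or always-takers (lower sign). Hence (iii) implies (ii).

If (iii) fails, Proposition \ref{pr:easy} or Theorem \ref{th:two} gives a null function to which Proposition \ref{pr:embed} applies with $f_U$ normal. The proofs of these results, given below, do not use the present theorem. Hence (i) implies (iii). From now on we assume (ii), and take $\nu$ as in Lemma \ref{l:const}.

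\emph{Step 1: limits of observed half-spaces.} Suppose that $q_*\ne0$ and that $(q_*,c)$ is in the closure of $\mathcal C$ for all $c$ in an unbounded open interval $J$. Since $G_\nu$ is smooth and is constant on $\mathcal C$, it is constant on $\{q_*\}\times J$ and all its partial derivatives vanish there. For $\varphi\in C_c^\infty(J)$,
$$\int\varphi((q_*+s\theta)\cdot u)\,d\nu(u)=\int\varphi'(c)\,G_\nu(q_*+s\theta,c)\,dc .$$
Differentiating $k$ times at $s=0$ gives \eqref{e:mom}. By Lemma \ref{l:mom}, the density of $\nu$ vanishes on $\{q_*\cdot u\in J\}$, and by continuity on its closure.

\emph{Step 2: every type is reached.} Fix $b_0$. By (ii), there are $w_n$ and a unit vector $\omega$ such that
\begin{equation}\label{e:seq}
r_n:=\|w_n\|\to\infty,\qquad w_n/r_n\to\omega,\qquad g(w_n)/r_n\to c_*:=b_0\cdot\omega .
\end{equation}
Let $q_*=(0,\omega)$ and $m=\deg g$, and choose $\eta$ with $g_m(\eta)\ne0$. The polynomial $P_n(s):=g(w_n+sr_n^{2/3}\eta)$ has degree $m$ and leading coefficient $g_m(\eta)r_n^{2m/3}$. By equivalence of norms on polynomials of degree at most $m$, and because $m\ge2$, we have $\max_{[0,1]}|P_n|/r_n\to\infty$. Along a subsequence, either $\max_{[0,1]}P_n/r_n\to\infty$ or $\min_{[0,1]}P_n/r_n\to-\infty$. Let $J=(c_*,\infty)$ in the first case and $J=(-\infty,c_*)$ in the second.

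For $c\in J$ and large $n$, the intermediate value theorem gives $w_n'$ with $g(w_n')=cr_n$ and $\|w_n'-w_n\|=O(r_n^{2/3})$. The points $((1,w_n')/r_n,c)$ belong to $\mathcal C$ and converge to $(q_*,c)$. By Step 1, the density of $\nu$ vanishes at $(a,b_0)$ for every $a$. Since $b_0$, $d$ and $y$ are arbitrary, (i) follows.

\emph{Step 3: the polynomial.} Let $h=\widetilde g-g$. Let $G(q,c)$ and $\widetilde G(q,c)$ denote $\mathbb P(q\cdot U>c)$ in the two structures. Choose $(a_0,b_0)$ at which the density of $U$ in the first structure is positive, and take $w_n$, $q_*$ and $c_*$ as in Step 2. Then $\partial_cG(q_*,c_*)<0$ and $0<G(q_*,c_*)<1$. Equality of the treatment probabilities gives
\begin{equation}\label{e:GG}
G((1/r_n,x),c)=\widetilde G\big((1/r_n,x),\,c+h(r_nx)/r_n\big)
\end{equation}
for $(x,c)$ in a neighborhood of $(x_n,c_n):=(w_n/r_n,g(w_n)/r_n)$.

As $c\to\pm\infty$, $\widetilde G(q,c)$ tends to $0$ or $1$, uniformly for bounded $q$. Hence $c_n+h(w_n)/r_n$ is bounded, and converges to some $\widetilde c_*$ along a subsequence. Passing to the limit in \eqref{e:GG} and in its derivative in $c$ gives
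$$\widetilde G(q_*,\widetilde c_*)=G(q_*,c_*),\qquad\partial_c\widetilde G(q_*,\widetilde c_*)=\partial_cG(q_*,c_*)\ne0 .$$
By the implicit function theorem, there is a smooth $H$ such that, near $(q_*,c_*,\widetilde c_*)$, the equation $G(q,c)=\widetilde G(q,\widetilde c)$ is equivalent to $\widetilde c=H(q,c)$. For large $n$ and $x$ near $x_n$, we obtain
$$h(r_nx)/r_n=H((1/r_n,x),c_n)-c_n .$$
Each derivative of the right-hand side at $x_n$ is bounded in $n$. If $h$ had degree $p\ge2$, some derivative of order $p$ of the left-hand side would be a nonzero constant times $r_n^{p-1}$. Thus $h$ is affine.\vspace{0.3cm}

\noindent{\bf Proof of Theorem \ref{th:nodens}.} Take $\nu$ as in Lemma \ref{l:const}. Choose real $\omega$ and $\eta$ with $g_m(\omega)=0$ and $\eta\cdot\nabla g_m(\omega)=1$. Since $m\ge2$, $\omega\ne0$. We prove \eqref{e:mom} with $q_*=(0,\omega)$ and $J=\R$, which suffices by Lemma \ref{l:mom}. Fix $k$, $\theta$, and a real $\varphi\in C_c^\infty((-\rho,\rho))$, where $\rho>0$ is arbitrary.

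\emph{Step 1: a curve of observed half-spaces.} As $r\to\infty$, uniformly for bounded complex $s$,
$$r^{1-m}g(r\omega+s\eta)=s+g_{m-1}(\omega)+O(1/r),$$
where $g_{m-1}$ is the homogeneous part of degree $m-1$. By Rouch\'e's theorem, for large $r$ and complex $|c|<2\rho$, the equation $g(r\omega+s\eta)=rc$ has exactly one root $s_r(c)$ in the disc $|s+g_{m-1}(\omega)|<3\rho$. The root is simple, so it is holomorphic in $c$. It is unique, so it is real for real $c$. Set
$$w_r(c):=r\omega+s_r(c)\eta,\qquad q_r(c):=(1,w_r(c))/r .$$
By Cauchy's inequalities, $q_r-q_*$ and each of its derivatives are $O(1/r)$ on $[-\rho,\rho]$.

Let $\delta=r^{-m-2}$. For $c\in[-\rho,\rho]$ and $j=0,\dots,k$, the point $(q_r(c)+j\delta\theta,c)$ is a positive multiple of a point $((1,w),v)$ with $w=w_r(c)+O(r^2\delta)$ and $v=rc+O(r^2\delta)$. Since $\nabla g=O(r^{m-1})$ near $w_r(c)$, we have $v-g(w)=O(r^{m+1}\delta)=O(1/r)$. For large $r$, all these points therefore belong to $\mathcal C$.

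\emph{Step 2: finite differences.} Define
$$\psi_u(c):=c-(q_r(c)-q_*)\cdot u,\qquad\Phi_r(u,s):=\int_{-\rho}^{\rho}\varphi'(c)\indic\{\psi_u(c)<s\}\,dc .$$
By Fubini's theorem and Lemma \ref{l:const}, for $j=0,\dots,k$,
$$\int\Phi_r(u,(q_*+j\delta\theta)\cdot u)\,d\nu(u)=\int\varphi'(c)\,G_\nu(q_r(c)+j\delta\theta,c)\,dc=0 .$$
Hence $\int F_r\,d\nu=0$, where
$$F_r(u):=\delta^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\Phi_r(u,q_*\cdot u+j\delta\,\theta\cdot u).$$
The types with $\|u\|>\sqrt r$ contribute at most $C\delta^{-k}|\nu|\{\|u\|>\sqrt r\}$. This tends to zero because $\nu$ has moments of all orders.

For $\|u\|\le\sqrt r$, the function $\psi_u(c)-c$ and each of its derivatives are uniformly $O(r^{-1/2})$ on $[-\rho,\rho]$. Thus $\psi_u$ is increasing, and $\Phi_r(u,\cdot)$ equals $\varphi\circ\psi_u^{-1}$ extended by zero. It follows that $\partial_s^k\Phi_r(u,s)\to\varphi^{(k)}(s)$, uniformly in $s$ and in these $u$. By the mean value theorem for finite differences,
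$$F_r(u)=(\theta\cdot u)^k\,\partial_s^k\Phi_r(u,q_*\cdot u+\vartheta)\qquad\text{for some }|\vartheta|\le k\delta|\theta\cdot u| .$$
Dominated convergence gives \eqref{e:mom}.\vspace{0.3cm}

\noindent{\bf Proof of Corollary \ref{cor}.} In (a), write $g_m=w_lP+Q$ for some $l$, where the polynomials $P\ne0$ and $Q$ do not involve $w_l$. Fix the other variables so that $P\ne0$, and set $w_l=-Q/P$. This is a nonsingular zero, so Theorem \ref{th:nodens} applies. In (b), the same theorem gives sufficiency. If $g_m$ has no zero on the sphere, then $|g(w)|/\|w\|\to\infty$, and Theorem \ref{th:char} gives nonidentification.\vspace{0.3cm}

\noindent{\bf Proof of Proposition \ref{pr:embed}.} Let $Y_1\in\{0,1\}$, $Y_0=1-Y_1$, and
$$\mathbb P(Y_1=1|U=u)=\frac12\pm\frac{\epsilon\,\partial_af(u)}{2f_U(u)} .$$
This gives the stated UCATE, which is not zero because $f$ is a nonzero Schwartz function. The integrals of $\partial_af$ over $\{a+b\cdot w>t+g(w)\}$ and over its complement are $-\Rad f(t,w)$ and $\Rad f(t,w)$. Both vanish, so $\mathbb P(Y=1,D=d|Z)=\mathbb P(D=d|Z)/2$ for $d=0,1$ and either sign. The densities in Assumption \ref{ass:S} are linear combinations of $f_U$ and $\partial_af$.\vspace{0.3cm}

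\noindent{\bf Proof of Proposition \ref{pr:easy}.} In case (a), all hyperplanes $a+b\cdot w=t+g(w)$ with $t\in I$ lie within some distance $\rho$ of the origin. Take a nonzero, real, even $h\in C_c^\infty(\R)$ which vanishes on $[-\rho,\rho]$, and set $\widehat f(\zeta)=\widehat h(\|\zeta\|)$. Because $\widehat h$ is even, $\widehat f$ is Schwartz and extends to an entire function of exponential type. By the Paley--Wiener theorem, $f$ is smooth with compact support. By the Fourier slice theorem, its integral over a hyperplane at distance $p$ from the origin is a constant multiple of $h(p)$.

In case (b), none of the hyperplanes meets the open ball. Any nonzero real smooth function supported in it is a null function.\vspace{0.3cm}

\noindent{\bf Proof of Theorem \ref{th:two}.} The last assertion follows from the first, with $\kappa_0=3$, and Proposition \ref{pr:embed}. By Proposition \ref{pr:easy}, we may assume that $m:=\deg g\ge2$. We construct a right inverse of $\Rad$ on the strip $\Sigma:=[-1,1]\times\R$, and apply it to a function that vanishes on $I\times\R$.

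\emph{Step 1: a weighted space.} Fix $\kappa>\max\{m\kappa_0,1\}$, set $\gamma=\kappa/(\kappa+1)$, and fix $\sigma\in(\gamma,1)$. Take Gevrey functions $\beta$ and $\chi$ with values in $[0,1]$ as follows. The function $\beta$ is even, equals $1$ on $[-1,1]$, and is supported in $[-2,2]$. The function $\chi$ is supported in $[-1,1]$ and $\sum_{j\in\mathbb Z}\chi(w-j)=1$. For $n=(j,k,l)\in\mathbb Z^3$, define
$$e_n(t,w):=\chi(w-j)e^{i(kt+lw)},\qquad X_n:=K+|j|+(|k|+|l|)^{1/(\kappa+1)},\qquad\Omega_n:=\exp(X_n^\kappa).$$
The number $K\ge1$ is chosen in Step 5. Until then, the positive constants $C,c,C_1,C_2,\dots$ do not depend on $K$, on $n$, or on the frequency $\xi$ introduced below.

Let $\|E\|_*$ be the infimum of $\sum|h_n|\Omega_n$ over the representations $E=\sum h_ne_n$ on $\Sigma$. This norm is countably subadditive. If $E$ is smooth on $\R^2$, expanding $\beta(t)\beta(w-j)E$ in a Fourier series for each $j$ gives such a representation, with coefficients
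\begin{equation}\label{e:coef}
E_n:=\frac1{4\pi^2}\iint\beta(t)\beta(w-j)E(t,w)e^{-i(kt+lw)}\,dt\,dw .
\end{equation}

\emph{Step 2: an approximate preimage for high frequencies.} Fix $n=(j,k,l)$ and write $X=X_n$. With $C_0$ from Lemma \ref{l:gap}, let $\lambda=\lceil X^\kappa/(2C_0)\rceil$. Fix an integer $\xi$ with $|\xi|\ge\lambda$, and let
$$V(w):=\chi(w-j)e^{i(lw-\xi g(w))},\qquad\text{so that}\qquad e_{(j,\xi,l)}(t,w)=e^{i\xi(t+g(w))}V(w).$$
The function $V$ is supported in $[-X,X]$. Since $|l|\le X^{\kappa+1}\le2C_0|\xi|X$ and $m\ge2$, the derivative of its phase is at most $C|\xi|X^{m-1}$ on $|z-j|\le3$. Set
$$R:=C_1X^{m-1},\qquad\Lambda:=|\xi|R .$$
If $C_1\ge2C_0$ is large enough, we have $X^{\kappa+1}\le\Lambda$ and, by Lemma \ref{l:osc},
\begin{equation}\label{e:Vhat}
|\widehat V(\zeta)|\le Ce^{-c|\zeta|^\sigma}\qquad\text{for }|\zeta|\ge\Lambda .
\end{equation}
Set $Q:=C_2XR$, with $C_2\ge1$ so large that $|t+g(w)-bw|\le Q$ whenever $|t|\le2$, $|w|\le2X$ and $|b|\le2R$. Define
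$$\mu(b):=\beta(b/R)\,|\xi|\,\widehat V(-\xi b),\qquad f_{n,\xi}(a,b):=e^{i\xi a}\beta(a/Q)\mu(b),\qquad E:=\Rad f_{n,\xi}-e_{(j,\xi,l)} .$$
Because $|\widehat V^{(p)}|\le X^p$, we have $\int|\mu|\le4\Lambda$ and
\begin{equation}\label{e:size}
\mathrm{supp}\,f_{n,\xi}\subseteq\{\|u\|\le CX^m\},\qquad|\partial^\alpha f_{n,\xi}|\le C_\alpha(|\xi|X)^{|\alpha|+1}.
\end{equation}

\emph{Step 3: the error is small and localized.} Let
$$\widetilde V(w):=\int\mu(b)e^{-i\xi bw}db=\int\beta(\zeta/\Lambda)\widehat V(\zeta)e^{i\zeta w}d\zeta .$$
By \eqref{e:Vhat}, $\sup|\widetilde V-V|\le Ce^{-c\Lambda^\sigma}$. Let $|t|\le2$ and $v=t+g(w)$. If $|w|\le2X$, the choice of $Q$ gives $\Rad f_{n,\xi}=e^{i\xi v}\widetilde V(w)$, so that $|E|\le Ce^{-c\Lambda^\sigma}$.

For arbitrary $w$, write $\beta(a/Q)=\int\widehat\beta(\tau)e^{i\tau a/Q}d\tau$ and $\xi_\tau=\xi+\tau/Q$. Then
\begin{equation}\label{e:rep}
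\Rad f_{n,\xi}(t,w)=\iint\widehat\beta(\tau)\mu(b)e^{i\xi_\tau t}e^{i\xi_\tau(g(w)-bw)}\,db\,d\tau=\int\widehat\beta(\tau)e^{i\xi_\tau v}\,\widetilde V(\xi_\tau w/\xi)\,d\tau .
\end{equation}
Suppose that $|w|>2X$, so that $e_{(j,\xi,l)}=0$. If $|\tau|\le\Lambda/2$, then $|\xi_\tau/\xi|\ge1/2$ because $R\le Q$. Hence $V(\xi_\tau w/\xi)=0$ and $|\widetilde V(\xi_\tau w/\xi)|\le Ce^{-c\Lambda^\sigma}$. For the other values of $\tau$, we use the boundedness of $\widetilde V$ and the decay of $\widehat\beta$. Altogether,
\begin{equation}\label{e:sup}
|E|\le Ce^{-c\Lambda^\sigma}\qquad\text{on }[-2,2]\times\R .
\end{equation}

Next, $|g(w)|\ge c|w|^m-C$, because $g$ has a single variable. If $|w|\ge C_3X$, then $R|w|\le C_1C_3^{1-m}|w|^m$ and $Q\le C_1C_2C_3^{-m}|w|^m$. For $C_3\ge2$ large enough, it follows that $|t+g(w)-bw|>2Q$ for all $|b|\le2R$. Therefore
\begin{equation}\label{e:loc}
E(t,w)=0\qquad\text{for }|t|\le2,\ |w|\ge C_3X .
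\end{equation}

\emph{Step 4: the error is bounded in the weighted norm.} Consider the coefficient \eqref{e:coef} of $E$ at $n'=(j',k',l')$, and let $N=|k'|+|l'|$. By \eqref{e:loc}, it vanishes unless $|j'|\le C_3X+2$, which we now assume. We claim that
\begin{equation}\label{e:decay}
|E_{n'}|\le C\exp\left(-c(\Lambda+N)^\sigma\right).
\end{equation}
Let $C_4\ge4$ be a large constant. For $N\le C_4\Lambda$, \eqref{e:decay} follows from \eqref{e:sup}.

Let $N>C_4\Lambda$, and use the double integral in \eqref{e:rep}. For $|b|\le2R$, the phases $\xi_\tau t$ and $\xi_\tau(g(w)-bw)$ have derivatives bounded by $C|\xi_\tau|R\le C(\Lambda+|\tau|)$ on the complex discs of radius $3$ around $0$ and $j'$. If $|\tau|\le N/C_4$, this bound is at most $2CN/C_4$. One of $|k'|$ and $|l'|$ is at least $N/2$. For $C_4$ large enough, Lemma \ref{l:osc} applies in the corresponding variable, so these values of $\tau$ contribute at most $C\Lambda e^{-cN^\sigma}$. The values $|\tau|>N/C_4$ obey a bound of the same form, by the decay of $\widehat\beta$.

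It remains to bound the coefficient of $e_{(j,\xi,l)}$. In modulus, it is the product of the Fourier transforms, at $k'-\xi$ and $l'-l$, of two Gevrey functions from a fixed finite family. Since $|\xi|,|l|\le\Lambda$, one of these arguments is at least $N/4$ in modulus. This proves \eqref{e:decay}.

Since $K\le X$ and $X^{\kappa+1}\le\Lambda$, we have $X_{n'}\le C(\Lambda+N)^{1/(\kappa+1)}$. There are at most $C\Lambda$ relevant values of $j'$. Because $\sigma>\gamma$,
\begin{equation}\label{e:err}
\|E\|_*\le C\Lambda\sum_{N\ge0}(N+1)\exp\left(C(\Lambda+N)^\gamma-c(\Lambda+N)^\sigma\right)\le C .
\end{equation}

\emph{Step 5: an exact preimage.} Apply Lemma \ref{l:gap} to $k$ and $\lambda$, and set $f_n:=\sum_\xi\alpha_\xi f_{n,\xi}$. We have $e_n=\sum_\xi\alpha_\xi e_{(j,\xi,l)}$ on $\Sigma$, and $e^{C_0\lambda}\le C\Omega_n^{1/2}$. By \eqref{e:err}, $\|e_n-\Rad f_n\|_*\le C\Omega_n^{1/2}$. This constant does not depend on $K$, and $\Omega_n\ge\exp(K^\kappa)$. We can therefore fix $K$ so that $\|e_n-\Rad f_n\|_*<\Omega_n/2$ for all $n$. Choose representations
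$$e_n-\Rad f_n=\sum_{n'}T_{n'n}e_{n'}\ \text{ on }\Sigma,\qquad\sum_{n'}|T_{n'n}|\Omega_{n'}\le\Omega_n/2 .$$
The matrix $T$ has norm at most $1/2$ on the space $\ell^1(\Omega)$ of sequences with $\sum|h_n|\Omega_n<\infty$. Moreover, \eqref{e:size}, Lemma \ref{l:gap} and $\kappa>m\kappa_0$ give
\begin{equation}\label{e:tail}
\sup_ue^{\|u\|^{\kappa_0}}|\partial^\alpha f_n(u)|\le C_\alpha X_n^{C_\alpha}\exp(CX_n^{m\kappa_0})\,\Omega_n^{1/2}\le C_\alpha'\Omega_n .
\end{equation}

Let $h(t,w):=\beta(16t-12)\beta(w)$. Its coefficients \eqref{e:coef} vanish for $|j|>4$ and are bounded by $C\exp(-c(|k|+|l|)^\sigma)$. They thus form a sequence $(h_n)$ in $\ell^1(\Omega)$. Let $(x_n)=\sum_{p\ge0}T^p(h_n)$ and $f=\sum x_nf_n$. By \eqref{e:tail}, $f$ has the required decay, and $\Rad$ can be applied term by term. On $\Sigma$,
$$\Rad f=\sum_n(x_n-(Tx)_n)e_n=\sum_nh_ne_n=h .$$
The function $h$ is real, vanishes on $I\times\R$, and satisfies $h(3/4,0)=1$. Hence the real part of $f$ is a null function.\vspace{0.3cm}

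\noindent{\bf Proof of Theorem \ref{th:tails}.} Let $N_k=M_{\max\{k-L-1,0\}}$. This sequence is nondecreasing and log-convex, and $\sum N_{k-1}/N_k<\infty$. By the Denjoy--Carleman theorem and an affine change of variable, $C\{N\}$ contains nonzero real functions supported in any given interval. Let $\chi$ be a tensor product of $L-1$ of them, supported in the unit ball. Choose $S$ so that $|t+g(w)|\le S/2-1$ for $t\in I$ and $\|w\|\le1$.

Let $\Pi(\tau)=\sum_{n\in\mathbb Z}p_ne^{-inS\tau}$ be a nonzero, real, even, periodic function in $C\{N\}$ which vanishes near $0$. Take a nonzero real $\psi\in C_c^\infty((-1,1))$, and set
$$\varphi(s):=\sum_np_n\psi(s-S/2-nS),\qquad\text{so that}\qquad\widehat\varphi(\tau)=\widehat\psi(\tau)e^{-iS\tau/2}\Pi(\tau).$$
Then $\varphi$ is real and vanishes for $|s|\le S/2-1$, while $\widehat\varphi$ vanishes near $0$. The formula $\widehat f(\tau,\zeta):=\widehat\varphi(\tau)\chi(\zeta/\tau)$ therefore defines a nonzero real Schwartz function $f$. By the Fourier slice theorem, $\Rad f(t,w)$ is a constant multiple of $\varphi(t+g(w))\chi(w)$. Hence $f$ is a null function.

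To bound its tails, write
$$\partial_af(a,b)=\iint\Psi(\tau)\chi(w)e^{i\tau(a+b\cdot w)}\,d\tau\,dw,\qquad\Psi(\tau):=i\tau|\tau|^{L-1}\widehat\varphi(\tau).$$
The function $\Psi$ is the product of $\mathrm{sign}(\tau)^{L-1}\Pi(\tau)$, which belongs to $C\{N\}$, and the Fourier transform of a function in $C_c^\infty(\R)$. The $k$-th derivative of the second factor has $L^1$ norm at most $C^{k+1}$. Thus $\|\Psi^{(k)}\|_1\le C^{k+1}N_k$.

If $|a|\ge2\|b\|$, integrate by parts $k$ times in $\tau$, using $|a+b\cdot w|\ge|a|/2$. Otherwise, integrate by parts $k$ times in the coordinate $w_l$ for which $|b_l|$ is largest, using that $\Psi$ vanishes near $0$. In both cases we obtain
$$(1+\|u\|)^k|\partial_af(u)|\le C^{k+1}N_k\qquad\text{for all }k\ge0 .$$

For $n\in\mathbb Z^L$, let $s_n$ be the supremum of $|\partial_af|$ on $n+[-1/2,1/2]^L$. Then $(1+\|n\|)^ks_n\le C^{k+1}N_k$. Take $\phi\in C_c^\infty(\R^L)$ with $\phi\ge0$ and $\phi\ge1$ on $[-1/2,1/2]^L$, and let $f_U$ be the density proportional to $\sum_ns_n\phi(u-n)$. It is Schwartz and dominates a positive multiple of $|\partial_af|$. Its absolute moment of order $k$ is at most $C^{k+1}N_{k+L+1}=C^{k+1}M_k$. Proposition \ref{pr:embed} completes the proof.

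\end{document}
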